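\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\qed}{\hfill $\Box$\medbreak}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\T{\mathcal{T}}
\def\Q{\mathcal{Q}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}

\title{\bf Third Order Tensors with a Common Biquadratic Tensor and Widely Different Nuclear Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contracting a real third order tensor with itself on its third index, and then symmetrizing, gives a biquadratic tensor. By a theorem of Qi and Hu, this biquadratic tensor determines the spectral norm of the third order tensor. We find, up to a constant factor, how well it determines the nuclear norm. For every $d\ge 3$ we construct two tensors with first dimension $d$ and the same biquadratic tensor whose nuclear norms differ by a factor greater than $(\sqrt2-1)\sqrt d$. We also prove that the factor never exceeds $(1+\sqrt d)/2$. A factor $\sqrt d/14$ remains possible when, in addition, each of the three matrix flattenings has the same singular values for both tensors. In these examples the other two dimensions are exponential in $d$. We obtain a factor of order $d^{1/2-\epsilon}$ with dimensions polynomial in $d$, for each fixed $\epsilon>0$, and a factor of order $n^{0.08}$ for $n\times n\times n$ tensors. For complex tensors whose contractions are partial transposes of each other, the best factor lies between $\sqrt{d+1}/2$ and $(\sqrt d+1)/2$.
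\end{abstract}

\section{Introduction}

The nuclear norm is a standard convex substitute for rank when a third order tensor is to be recovered from some of its entries \cite{YZ}. Like its dual, the spectral norm, it is NP-hard to evaluate \cite{FL}. One therefore looks for other objects from which it can be estimated.

Tensors are real unless they are called complex. For a matrix $A$, the quadratic form $\|Ax\|^2$ determines the nonzero singular values, and hence both norms. A tensor $\A\in\RR^{d_1\times d_2\times d_3}$ is a bilinear map, and the counterpart of this quadratic form is the biquadratic form $\|\A(x,y)\|^2$. Its coefficients are obtained by symmetrizing the contraction $\T$ of $\A$ with itself on the third index. Qi and Hu \cite{QH} proved that the nonzero singular values of $\A$ are the square roots of the nonzero M-eigenvalues of this biquadratic tensor. So the spectral norm is still determined. For the nuclear norm they obtained the estimate
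$$\|\T\|_*\le \|\A\|_*^2\le d_3\|\T\|_*,$$
and norms of biquadratic tensors were studied further in \cite{QHZ}. The flattening bound of Hu \cite{Hu} can also be read from the biquadratic tensor, and it gives $\|\A\|_*$ within a factor $\sqrt{d_1}$. Can some other function of the biquadratic tensor do much better, or even give the nuclear norm exactly? We show that, when $d_2$ and $d_3$ are unrestricted, no function improves on Hu's factor by more than $1+\sqrt2$, however expensive it is to compute.

In Section 2, we call two tensors matched if they have the same biquadratic tensor. We give a matched pair of $2\times2\times3$ tensors with different nuclear norms.

In Section 3, we use harmonic polynomials to construct, for each $d\ge3$, a matched pair with $d_1=d$ whose nuclear norms differ by a factor greater than $(\sqrt2-1)\sqrt d$. In Section 4, we show that no matched pair has a factor above $(1+\sqrt d)/2$. In Section 5, we keep a factor $\sqrt d/14$ while also making the singular values of all three flattenings agree. In these constructions $d_2$ and $d_3$ are exponential in $d$.

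In Section 6, we treat a complex version of the problem, where the two bounds differ by less than $1/2$. In Section 7, we use it to get real examples of polynomial size with a factor of order $d^{1/2-\epsilon}$, and $n\times n\times n$ examples with a factor of order $n^{0.08}$. Section 8 lists what remains open. In particular, our results concern one of the three contractions at a time.

A matched pair is the same thing as two ways of writing one biquadratic form as a sum of squares. Such representations have been studied mainly with regard to the number of squares; see \cite{CPSV,CQX}. We know of no earlier comparison of their nuclear norms. Our constructions have a combinatorial forerunner: the lattice points of a simplex have many more differences than sums \cite{HRY}. Multiplication and differentiation of polynomials take the place of addition and subtraction here.

\section{Matched Tensors}

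Let $\A=(a_{ijl})\in\RR^{d_1\times d_2\times d_3}$. We identify $\A$ with the bilinear map
$$\A(x,y)=\Big(\sum_{i,j}a_{ijl}x_iy_j\Big)_{l=1}^{d_3}.$$
Conversely, a bilinear map between Euclidean spaces becomes a tensor once orthonormal bases are chosen. The spectral norm $\|\A\|$ is the maximum of $\|\A(x,y)\|$ over unit vectors $x,y$. The nuclear norm is
$$\|\A\|_*=\min\Big\{\sum_r\|x_r\|\|y_r\|\|z_r\| : \A=\sum_r x_r\otimes y_r\otimes z_r\Big\}=\max_{\|\B\|\le1}\langle\A,\B\rangle;$$
see \cite{FL}. Neither norm is affected by a change of orthonormal bases or by padding with zero slices.

Let $A_{(1)},A_{(2)},A_{(3)}$ be the matrix flattenings of $\A$, where $A_{(m)}$ has $d_m$ rows, and put $B^{(m)}=A_{(m)}A_{(m)}^\top$. We write $A$ for $A_{(3)}$, so that $A(x\otimes y)=\A(x,y)$. By \cite[Theorem 4.4]{Hu},
\begin{equation}\label{hu}
\|A_{(m)}\|_*\le\|\A\|_*\quad(m=1,2,3),\qquad \|\A\|_*\le\sqrt{d_1}\,\|A_{(2)}\|_*.
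\end{equation}

\begin{definition}
The contraction of $\A$ is the tensor $\T=(t_{ijpq})$ with $t_{ijpq}=\sum_l a_{ijl}a_{pql}$. As a matrix it is $T=A^\top A$. Its partial transpose $\T^\Gamma$, with matrix $T^\Gamma$, has entries $t^\Gamma_{ijpq}=t_{pjiq}$. The biquadratic tensor of $\A$ is
$$\Q(\A)=\tfrac12(\T+\T^\Gamma).$$
\end{definition}

We use $\Gamma$ in the same way for any $d_1d_2\times d_1d_2$ matrix. In \cite{QH,QHZ}, a tensor $(s_{ijpq})$ is called biquadratic if $s_{ijpq}=s_{pjiq}=s_{pqij}$. The tensor $\Q(\A)$ is the only biquadratic tensor whose form is $\|\A(x,y)\|^2$.

The symmetrization is not written out in \cite{QH}, but it is needed: Example 1 there has $t_{1221}=-14$ and $t_{2211}=19$. It does not change the M-eigenvalues. It does matter for our question, since the unsymmetrized matrix $T$ determines $\A$ up to an isometry in the third mode. The second notion below lets us also cover those functions of the unsymmetrized $\T$ that are invariant under $\Gamma$, such as $\|\T\|_*$.

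\begin{definition}
Two tensors $\A$ and $\A'$ with the same $d_1$ and $d_2$ are matched if $\Q(\A)=\Q(\A')$, that is, if $\|\A(x,y)\|=\|\A'(x,y)\|$ for all $x,y$. They are strongly matched if their contractions satisfy $\T'=\T^\Gamma$.
\end{definition}

Strongly matched tensors are matched. By padding, we may always give the two tensors the same third dimension.

\begin{proposition}\label{shared}
Matched tensors have the same nonzero singular values, with the same singular vectors $x$ and $y$. They have the same spectral norm and the same matrices $B^{(1)}$ and $B^{(2)}$. If they are strongly matched, then also $\|\T\|_*=\|\T'\|_*$.
\end{proposition}
{\bf Proof} The first claim follows from \cite[Theorem 2.6]{QH}, which says the following. With $f(x,y)=\|\A(x,y)\|^2$, a number $\lambda\ne0$ is a singular value with unit singular vectors $x$, $y$ and $\A(x,y)/\lambda$ exactly when $\nabla_xf=2\lambda^2x$ and $\nabla_yf=2\lambda^2y$. These equations involve only $f$. So do the formulas
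$$\|\A\|^2=\max_{\|x\|=\|y\|=1} f(x,y),\quad x^\top B^{(1)}x=\sum_jf(x,e_j),\quad y^\top B^{(2)}y=\sum_if(e_i,y).$$
Finally, exchanging two modes of a tensor preserves its nuclear norm.
\qed

Let $\kappa(d)$ be the supremum of $\|\A'\|_*/\|\A\|_*$ over all nonzero matched pairs with $d_1=d$, the other dimensions being arbitrary. This number measures exactly what can be learned from the biquadratic tensor.

\begin{proposition}\label{meaning}
The number $\kappa(d)$ is the least $c$ for which some function $F$ satisfies
\begin{equation}\label{est}
F(\Q(\A))\le\|\A\|_*\le c\,F(\Q(\A))\qquad\text{for all $\A$ with $d_1=d$.}
\end{equation}
\end{proposition}
{\bf Proof} If (\ref{est}) holds and $\A,\A'$ are matched, then $\|\A'\|_*\le cF(\Q(\A))\le c\|\A\|_*$. Conversely, $F(\Q)=\inf\{\|\A\|_*:\Q(\A)=\Q\}$ satisfies (\ref{est}) with $c=\kappa(d)$.
\qed

By (\ref{hu}), the function $F=\tr (B^{(2)})^{1/2}$ satisfies (\ref{est}) with $c=\sqrt d$.

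\medskip
{\bf Example 1} Define $\A,\A'\in\RR^{2\times2\times3}$ by
\begin{align*}
\A(x,y)&=\big(2\sqrt2\,x^\top y,\ x_1y_1-x_2y_2,\ x_1y_2+x_2y_1\big),\\
\A'(x,y)&=\big(3\,x^\top y,\ x_1y_2-x_2y_1,\ 0\big).
\end{align*}
Both have the form $8(x^\top y)^2+\|x\|^2\|y\|^2$, and nonzero singular values $\pm3,\pm1$. With $v_\theta=(\cos\theta,\sin\theta)$,
$$\A=\frac23\sum_{\theta\in\{0,\pi/3,2\pi/3\}}v_\theta\otimes v_\theta\otimes(2\sqrt2,\,2\cos2\theta,\,2\sin2\theta),$$
so $\|\A\|_*\le4\sqrt3$. The tensor $\B(x,y)=(x^\top y,\,x_1y_2-x_2y_1,\,0)$ has spectral norm $1$, so $\|\A'\|_*\ge\langle\A',\B\rangle=8$. Hence $\kappa(2)\ge2/\sqrt3>1$.
\qed

\section{Lower Bounds}

The tensor with the small nuclear norm will be a compressed multiplication of functions. The following lemma holds for $\mathbb F=\RR$ and for $\mathbb F=\CC$. Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb F^d$. For $x\in\mathbb F^d$, write
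$$\ell_x(u)=\sum_ix_iu_i,\qquad \partial_x=\sum_ix_i\partial_i,\qquad \partial_i=\partial/\partial u_i.$$

\begin{lemma}\label{mult}
Let $V$ and $W$ be finite-dimensional spaces of continuous functions on the sphere, whose inner products are $\alpha$ and $\beta$ times that of $L^2(\mu)$, respectively. For $x\in\mathbb F^d$ and $\phi\in V$, let $\A(x,\phi)$ be the $L^2(\mu)$-orthogonal projection of $\ell_x\phi$ onto $W$. Then
$$\|\A\|_*^2\le\frac\beta\alpha\,\dim V\,\dim W.$$
\end{lemma}
{\bf Proof} Take orthonormal bases $(\phi_j)$ of $V$ and $(\psi_l)$ of $W$, and put $y(u)=(\phi_j(u))_j$ and $z(u)=(\overline{\psi_l(u)})_l$. Then
$$\A=\beta\int u\otimes y(u)\otimes z(u)\,d\mu(u).$$
We have $\int\|y\|^2d\mu=\dim V/\alpha$ and $\int\|z\|^2d\mu=\dim W/\beta$. The triangle inequality and the Cauchy--Schwarz inequality give the claim.
\qed

We give polynomials in $u_1,\dots,u_d$ the Fischer inner product. In it the monomials are orthogonal, and $u_1^{a_1}\cdots u_d^{a_d}$ has squared norm $a_1!\cdots a_d!$. Multiplication by $u_i$ is adjoint to $\partial_i$. Thus, for real polynomials, multiplication by $|u|^2$ is adjoint to the Laplacian $\Delta$.

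Let $d\ge3$. Let $H_k$ be the space of real homogeneous harmonic polynomials of degree $k$, and let $h_k=\dim H_k$. We use three classical facts \cite[Chapter 5]{ABR}. The spaces $H_k$ are mutually orthogonal in $L^2(\mu)$. On $H_k$, the Fischer inner product is $d(d+2)\cdots(d+2k-2)$ times that of $L^2(\mu)$. Finally,
$$h_k=\frac{(2k+d-2)(k+d-3)!}{k!\,(d-2)!}.$$
The last formula gives
\begin{equation}\label{dims}
1\le\frac{h_{k+1}}{h_k}=\frac{(2k+d)(k+d-2)}{(2k+d-2)(k+1)}\le\frac{k+d}{k+1}.
\end{equation}

\begin{theorem}\label{lower}
Let $d\ge3$ and $k=\lfloor d/\sqrt2\rfloor$. There are nonzero $\A,\A',\A''\in\RR^{d\times h_k\times dh_k}$ such that $\A'$ is matched with $\A$, $\A''$ is strongly matched with $\A$, and
$$\frac{\|\A'\|_*}{\|\A\|_*}>(\sqrt2-1)\sqrt d,\qquad \frac{\|\A''\|_*}{\|\A\|_*}>(\sqrt2-1)\sqrt d-\frac1{\sqrt d}.$$
\end{theorem}
{\bf Proof} Put $\eta=2/(2k+d-2)$, so that $0<\eta\le\eta k<1$. For $\phi\in H_k$ and $\psi\in H_{k-1}$,
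$$\Delta(\ell_x\phi)=2\partial_x\phi,\qquad \Delta(|u|^2\psi)=2(2k+d-2)\psi.$$
Hence
\begin{equation}\label{defA}
\A(x,\phi)=\ell_x\phi-\frac\eta2|u|^2\partial_x\phi
\end{equation}
defines a bilinear map $\RR^d\times H_k\to H_{k+1}$. By (\ref{dims}) we have $h_{k+1}\le dh_k$, so it can be padded to the stated format.

We first bound $\|\A\|_*$. On the sphere, the last term of (\ref{defA}) agrees with an element of $H_{k-1}$. So $\A(x,\phi)$ is the $L^2(\mu)$-projection of $\ell_x\phi$ onto $H_{k+1}$, and Lemma \ref{mult} applies with $\beta/\alpha=2k+d$. Since $k\le d/\sqrt2<k+1$, we get from (\ref{dims}) that
\begin{equation}\label{choice}
2k+d\le(1+\sqrt2)d,\qquad h_{k+1}<(1+\sqrt2)h_k.
\end{equation}
Therefore
\begin{equation}\label{small}
\|\A\|_*\le\sqrt{(2k+d)h_kh_{k+1}}<(1+\sqrt2)\sqrt d\,h_k.
\end{equation}

Next we compute the contraction. Multiples of $|u|^2$ are Fischer-orthogonal to harmonic polynomials, and $\partial_x(\ell_{x'}\phi')=(x^\top x')\phi'+\ell_{x'}\partial_x\phi'$. Thus
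\begin{align*}
\langle\A(x,\phi),\A(x',\phi')\rangle
&=\langle\ell_x\phi,\ell_{x'}\phi'\rangle-\frac\eta2\langle\Delta(\ell_x\phi),\partial_{x'}\phi'\rangle\\
&=(x^\top x')\langle\phi,\phi'\rangle+\langle\partial_{x'}\phi,\partial_x\phi'\rangle-\eta\langle\partial_x\phi,\partial_{x'}\phi'\rangle.
\end{align*}
Define $D:\RR^d\otimes H_k\to H_{k-1}$ by $D(x\otimes\phi)=\partial_x\phi$, and put $E=D^\top D$. The last identity reads
\begin{equation}\label{gram}
T=I+E^\Gamma-\eta E.
\end{equation}
Taking $x'=x$ and $\phi'=\phi$, we also get
\begin{equation}\label{form}
\|\A(x,\phi)\|^2=\|x\|^2\|\phi\|^2+(1-\eta)\|\partial_x\phi\|^2.
\end{equation}

Let $\A'$ be the tensor with flattening $A'=(I+(1-\eta)E)^{1/2}$. By (\ref{form}), it is matched with $\A$. Since $A'\succeq I$, inequality (\ref{hu}) gives $\|\A'\|_*\ge dh_k$. With (\ref{small}), this proves the first claim.

For the second claim, note that $A^\top\chi=\sum_ie_i\otimes\partial_i\chi$ for $\chi\in H_{k+1}$. By Euler's identity,
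$$\|A^\top\chi\|^2=\Big\langle\chi,\sum_iu_i\partial_i\chi\Big\rangle=(k+1)\|\chi\|^2.$$
So $T=(k+1)\Pi$ for an orthogonal projection $\Pi$ of rank $h_{k+1}$. From (\ref{gram}) and its partial transpose, $T^\Gamma+\eta T=(1+\eta)I+(1-\eta^2)E$. It follows that
$$T^\Gamma\succeq(1+\eta)(I-\Pi)+(1-\eta k)\Pi\succeq I-\Pi\succeq0.$$
Let $\A''$ be the tensor with flattening $(T^\Gamma)^{1/2}$. It is strongly matched with $\A$, and by (\ref{hu}) and (\ref{choice}),
$$\|\A''\|_*\ge dh_k-h_{k+1}>(d-1-\sqrt2)h_k.$$
Dividing by (\ref{small}) gives the second claim.
\qed

\begin{corollary}
For $d\ge3$, no function $F$ satisfies (\ref{est}) with $c\le(\sqrt2-1)\sqrt d$.
\end{corollary}

\section{Upper Bounds}

We now show that Theorem \ref{lower} is close to the best possible. Call a matrix separable if it is a finite sum of matrices $xx^\top\otimes yy^\top$. Since $\tr(T(xx^\top\otimes yy^\top))=\|\A(x,y)\|^2$, matched tensors satisfy
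\begin{equation}\label{sep}
\tr(TM)=\tr(T'M)\qquad\text{for every separable }M.
\end{equation}
The next lemma is a case of Elfving's theorem on optimal designs, in the matrix form due to Studden \cite{St}. We include the short proof.

\begin{lemma}\label{var}
We have $\|\A\|_*^2=\inf_M\tr(M)\tr(TM^{-1})$, where $M$ ranges over the positive definite separable matrices.
\end{lemma}
{\bf Proof} Let $M=\sum_rv_rv_r^\top$ be positive definite, with $v_r=x_r\otimes y_r$. Then $A=\sum_r(AM^{-1}v_r)v_r^\top$ is a decomposition of $\A$ into rank-one tensors. By the Cauchy--Schwarz inequality,
$$\|\A\|_*^2\le\sum_r\|v_r\|^2\sum_r\|AM^{-1}v_r\|^2=\tr(M)\tr(TM^{-1}).$$

Conversely, let $\A=\sum_r\lambda_rx_r\otimes y_r\otimes z_r$ with unit vectors, $\lambda_r\ge0$ and $\sum_r\lambda_r=\|\A\|_*$. Let $U$ and $Z$ have columns $\sqrt{\lambda_r}\,x_r\otimes y_r$ and $\sqrt{\lambda_r}\,z_r$, so that $A=ZU^\top$. For $\delta>0$, the matrix $M=UU^\top+\delta I$ is separable and positive definite, and $U^\top M^{-1}U\preceq I$. Hence $\tr(TM^{-1})\le\tr(ZZ^\top)=\|\A\|_*$. Also $\tr M\to\|\A\|_*$ as $\delta\to0$.
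\qed

\begin{theorem}\label{upper}
If $\A$ and $\A'$ are matched and $d_1=d$, then
$$\|\A'\|_*\le\frac{1+\sqrt d}{2}\,\|\A\|_*.$$
\end{theorem}
{\bf Proof} Let $M=\sum_rx_rx_r^\top\otimes y_ry_r^\top$ be positive definite, with $\|x_r\|=1$. Put $Y=\sum_ry_ry_r^\top$ and $G=I_d\otimes Y$. Then $G$ is separable, $M\preceq G$ and $\tr G=d\tr M$.

Let $a=\sqrt d$ and $\theta=a/(1+a)$. As in the usual proof of the Kantorovich inequality, we compare a hyperbola with its chord:
\begin{equation}\label{chord}
\frac1{1+as}\le1-\theta s\quad(0\le s\le1),\qquad 1-\theta s\le\frac1{4\theta s}\quad(s>0).
\end{equation}
The first inequality holds because $(1+as)(1-\theta s)=1+a\theta s(1-s)$. The second is $(1-2\theta s)^2\ge0$.

The eigenvalues of $G^{-1/2}MG^{-1/2}$ lie in $(0,1]$. Apply (\ref{chord}) to this matrix, and multiply by $G^{-1/2}$ on both sides. This gives
$$(G+aM)^{-1}\preceq W\preceq\frac1{4\theta}M^{-1},\qquad\text{where } W=G^{-1}-\theta\,G^{-1}MG^{-1}.$$
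Since $G^{-1}=I_d\otimes Y^{-1}$, both $G^{-1}$ and $G^{-1}MG^{-1}$ are separable. By (\ref{sep}), $\tr(T'W)=\tr(TW)$. Now apply Lemma \ref{var} to $\A'$ and the separable matrix $G+aM$:
$$\|\A'\|_*^2\le(d+a)\tr(M)\tr(T'W)\le\frac{d+a}{4\theta}\tr(M)\tr(TM^{-1}).$$
The constant equals $(1+\sqrt d)^2/4$. Take the infimum over $M$.
\qed

\begin{corollary}
For every $d\ge3$,
$$(\sqrt2-1)\sqrt d<\kappa(d)\le\frac{1+\sqrt d}2.$$
\end{corollary}

The quotient of the two bounds tends to $(1+\sqrt2)/2<1.21$.

\medskip
{\bf Example 1 (Continued)} Theorem \ref{upper} gives $1.154<\kappa(2)<1.208$. So this $2\times2\times3$ pair comes within five percent of the supremum over all formats $2\times d_2\times d_3$.
\qed

\section{Matrix Flattenings}

The tensors $\A$ and $\A'$ of Theorem \ref{lower} share $B^{(1)}$ and $B^{(2)}$, but $B^{(3)}$ tells them apart. One might hope that the biquadratic tensor and the three matrices $B^{(m)}$ together give a much better estimate. We show that they do not.

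For tensors with the same first dimension, define
$$(\A\oplus\C)(x,(y,w))=(\A(x,y),\,\C(x,w)).$$
The biquadratic forms add, and the matrix $B^{(3)}$ of the sum is block diagonal, with the two original matrices as blocks. The nuclear norms add as well. Indeed, one direction is the triangle inequality. The other follows by duality, since the sum $\oplus$ of two tensors of spectral norm $1$ has spectral norm $1$.

\begin{lemma}\label{equalize}
Let $\A$ and $\A'$ be matched, with $d_1\ge2$. Let $r=\rank A+\rank A'$, and let $\sigma$ be the larger of the spectral norms of the matrices $A$ and $A'$. Then there are matched tensors $\tilde\A$ and $\tilde\A'$, with first dimension $d_1$ and with the same matrix $B^{(3)}$, such that
$$\|\tilde\A\|_*\le2\|\A\|_*+2\sqrt2\,r\sigma,\qquad\|\tilde\A'\|_*\ge2\|\A'\|_*.$$
\end{lemma}
{\bf Proof} Identify $\RR^2$ with $\CC$, and let $\xi\in\CC$ be formed from the first two coordinates of $x$. For $\alpha,\beta\ge0$ and $w\in\CC$, put
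$$\C_{\alpha,\beta}(x,w)=\big(\sqrt{\alpha/2}\;\xi w,\ \sqrt{\beta/2}\;\bar\xi w\big)\in\CC^2=\RR^4.$$
The form of this real tensor is $\frac12(\alpha+\beta)|\xi|^2|w|^2$, which depends only on $\alpha+\beta$. Its matrix $B^{(3)}$ is $\mathrm{diag}(\alpha,\alpha,\beta,\beta)$. Its nuclear norm is at most $\sum_{i,j\le2}\|\C_{\alpha,\beta}(e_i,e_j)\|=2\sqrt{2(\alpha+\beta)}$.

Start with $\tilde\A=\A\oplus\A$ and $\tilde\A'=\A'\oplus\A'$. Let $L$ and $L'$ be the lists of positive eigenvalues of $AA^\top$ and $A'A'^\top$, and let $L_0$ be empty. The lists $L$ and $L'$ have the same sum, namely $\tr B^{(1)}$. We maintain the following properties.
\begin{itemize}
\item The tensors $\tilde\A$ and $\tilde\A'$ are matched.
\item The positive eigenvalues of their matrices $B^{(3)}$ consist of $L_0$, together with two copies of $L$ for $\tilde\A$, and two copies of $L'$ for $\tilde\A'$.
\item The lists $L$ and $L'$ have equal sums, and their entries lie in $(0,\sigma^2]$.
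\end{itemize}

While the two lists are nonempty, choose $\lambda\in L$ and $\lambda'\in L'$. If $\lambda=\lambda'$, delete both and add $\lambda,\lambda$ to $L_0$. If $\lambda>\lambda'$, add the summand $\C_{\lambda',\lambda-\lambda'}$ to $\tilde\A$ and the summand $\C_{\lambda,0}$ to $\tilde\A'$. Then add $\lambda,\lambda,\lambda',\lambda'$ to $L_0$, replace $\lambda$ by $\lambda-\lambda'$ in $L$, and delete $\lambda'$ from $L'$. If $\lambda<\lambda'$, exchange the roles of the two tensors.

Each step preserves the three properties and reduces the total length of $L$ and $L'$. It raises $\|\tilde\A\|_*$ by at most $2\sqrt2\,\sigma$ and does not lower $\|\tilde\A'\|_*$. After at most $r$ steps both lists are empty, and the two matrices $B^{(3)}$ have the same positive eigenvalues. Padding and an orthogonal change of basis in the third mode make them equal.
\qed

\begin{theorem}\label{flat}
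For every $d\ge3$ there are nonzero matched tensors $\tilde\A$ and $\tilde\A'$ with first dimension $d$, and with the same matrices $B^{(1)}$, $B^{(2)}$ and $B^{(3)}$, such that
$$\|\tilde\A'\|_*>\frac{\sqrt d}{14}\,\|\tilde\A\|_*.$$
\end{theorem}
{\bf Proof} We keep the notation of Theorem \ref{lower}. To use Lemma \ref{equalize} we need flattenings of small rank. So we represent the term $\|x\|^2\|\phi\|^2$ of (\ref{form}) by anticommuting matrices, as in the classical Hurwitz--Radon identities. Let $s=2^d$ and
$$\gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(d-i)},\qquad\gamma_x=\sum_{i=1}^dx_i\gamma_i.$$
Then $\gamma_x^\top\gamma_x=\|x\|^2I_s$. On $\RR^d\times(H_k\otimes\RR^s)$ define
\begin{align*}
\A_1(x,\phi\otimes w)&=\A(x,\phi)\otimes w,\\
\A_1'(x,\phi\otimes w)&=\big(\phi\otimes\gamma_xw,\ \sqrt{1-\eta}\;\partial_x\phi\otimes w\big).
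\end{align*}
For fixed $x$, by (\ref{form}), both linear maps have the Gram operator $(\|x\|^2I+(1-\eta)\partial_x^\top\partial_x)\otimes I_s$, where $\partial_x$ acts from $H_k$ to $H_{k-1}$. So the two tensors are matched.

Put $N=sh_k$. The tensor $\A_1$ is a sum $\oplus$ of $s$ copies of $\A$, so (\ref{small}) gives $\|\A_1\|_*<(1+\sqrt2)\sqrt d\,N$. The tensor $(x,\phi\otimes w)\mapsto(\phi\otimes\gamma_xw,\,0)$ has spectral norm $1$, and its inner product with $\A_1'$ is $dN$. Hence $\|\A_1'\|_*\ge dN$.

By (\ref{dims}) and (\ref{choice}),
$$\rank A_1+\rank A_1'\le s(h_{k+1}+h_k+h_{k-1})<(3+\sqrt2)N.$$
For $\psi\in H_{k-1}$, the $i$th block of $D^\top\psi$ is the projection of $u_i\psi$ onto $H_k$. Therefore
$$\|D^\top\psi\|^2\le\sum_i\|u_i\psi\|^2=(d+k-1)\|\psi\|^2.$$
As $\sum_i\gamma_i\gamma_i^\top=dI_s$, we get $\|A_1'\|^2\le d+(d+k-1)<3d$. Also $\|A_1\|^2=k+1<3d$.

Lemma \ref{equalize} now gives $\|\tilde\A'\|_*\ge2dN$ and
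$$\|\tilde\A\|_*\le2\big(1+\sqrt2+\sqrt6\,(3+\sqrt2)\big)\sqrt d\,N<28\sqrt d\,N.$$
The matrices $B^{(1)}$ and $B^{(2)}$ agree by Proposition \ref{shared}.
\qed

\begin{corollary}
For $d\ge3$, the estimate (\ref{est}) requires $c>\sqrt d/14$ even if $F$ may also depend on $B^{(1)}$, $B^{(2)}$ and $B^{(3)}$.
\end{corollary}

\section{Complex Tensors}

For a complex tensor, the norms are defined with complex vectors, and $T=A^*A$. We call $\A$ and $\A'$ strongly matched if $T'=T^\Gamma$. In that case $\|\A'(\bar x,y)\|=\|\A(x,y)\|$, so the spectral norms again agree. The bound $\|A\|_*\le\|\A\|_*$ remains true, since a rank-one tensor flattens to a rank-one matrix. In this setting we can find the leading constant exactly.

\begin{theorem}\label{complex}
Let $d\ge2$.

(a) Strongly matched complex tensors with $d_1=d$ satisfy $\|\A'\|_*\le\frac12(1+\sqrt d)\|\A\|_*$.

(b) Let $k\ge1$ and $n_k=\binom{d+k-1}{k}$. There are nonzero strongly matched $\A,\A'\in\CC^{d\times n_k\times dn_k}$ with $\|\A'\|_*\ge\|A'\|_*\ge\rho(d,k)\|\A\|_*$, where
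$$\rho(d,k)=\frac{\sqrt{k+1}}{d+k}\Big(d+\frac{k}{\sqrt{d+k}+1}\Big).$$

In particular, since $\rho(d,d)>\frac12\sqrt{d+1}$, the supremum of the ratio lies between $\frac12\sqrt{d+1}$ and $\frac12(\sqrt d+1)$.
\end{theorem}
{\bf Proof} (a) Separable matrices are now sums of matrices $xx^*\otimes yy^*$. Lemma \ref{var} holds with the same proof, using conjugate transposes and taking the columns of $U$ to be $\sqrt{\lambda_r}\,\bar x_r\otimes\bar y_r$. Define $G,a,\theta,W$ from $M$ as in the proof of Theorem \ref{upper}, so that $W\preceq M^{-1}/(4\theta)$.

The matrix $M^\Gamma=\sum_r\bar x_r\bar x_r^*\otimes y_ry_r^*$ is separable, has the same trace as $M$, and satisfies $0\preceq M^\Gamma\preceq G$. By the first inequality in (\ref{chord}),
$$(G+aM^\Gamma)^{-1}\preceq G^{-1}-\theta\,G^{-1}M^\Gamma G^{-1}=W^\Gamma.$$
Since $\tr(T'W^\Gamma)=\tr(TW)$, the proof ends as before, with $G+aM^\Gamma$ in place of $G+aM$.

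(b) Let $P_k$ be the space of complex homogeneous polynomials of degree $k$ in $d$ variables, with the Fischer inner product. It has dimension $n_k$, and its inner product is $d(d+1)\cdots(d+k-1)$ times that of $L^2(\mu)$ \cite[Section 1.4]{Ru}. Define $\A:\CC^d\times P_k\to P_{k+1}$ by $\A(x,\phi)=\ell_x\phi$. We have $n_{k+1}=n_k(d+k)/(k+1)\le dn_k$, and Lemma \ref{mult} gives
\begin{equation}\label{csmall}
\|\A\|_*\le\sqrt{(d+k)n_kn_{k+1}}=\frac{d+k}{\sqrt{k+1}}\,n_k.
\end{equation}

The $(i,p)$ block of $T$ is the operator $\partial_iu_p=\delta_{ip}+u_p\partial_i$ on $P_k$. So the $(i,p)$ block of $T^\Gamma$ is $\delta_{ip}+u_i\partial_p$. In other words $T^\Gamma=I+D^*D$, where $D(x\otimes\phi)=\partial_x\phi$. On $P_{k-1}$ we have $DD^*=\sum_i\partial_iu_i=(d+k-1)I$. Thus $T^\Gamma$ has the eigenvalue $d+k$ with multiplicity $n_{k-1}$, and its other eigenvalues equal $1$. Taking $A'=(T^\Gamma)^{1/2}$, we obtain
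$$\|A'\|_*=dn_k+(\sqrt{d+k}-1)\,n_{k-1}.$$
Divide by (\ref{csmall}) and use $n_{k-1}=kn_k/(d+k-1)$.
\qed

\section{Smaller Dimensions}

Kronecker powers of the complex pairs give real pairs of much smaller size than those of Section 3.

\begin{theorem}\label{power}
Let $m\ge2$, $k\ge1$ and $t\ge0$ be integers, and let $b=\binom{m+k-1}{k}$. There are nonzero strongly matched real tensors of format $2m^t\times2b^t\times2(mb)^t$ whose nuclear norms have ratio at least $\rho(m,k)^t$.
\end{theorem}
{\bf Proof} Take the pair of Theorem \ref{complex}(b) with $d=m$. Let $\C$ and $\C'$ be their $t$th Kronecker powers, so that
$$\C(x_1\otimes\cdots\otimes x_t,\ y_1\otimes\cdots\otimes y_t)=\A(x_1,y_1)\otimes\cdots\otimes\A(x_t,y_t).$$
For $t=0$, both are the $1\times1\times1$ tensor with entry $1$. Contraction and partial transposition act factor by factor, so $\C$ and $\C'$ are strongly matched. Multiplying rank-one decompositions gives $\|\C\|_*\le\|\A\|_*^t$. The matrix nuclear norm is multiplicative, so $\|\C'\|_*\ge\|A'\|_*^t$. Hence $\|\C'\|_*\ge\rho(m,k)^t\|\C\|_*$.

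Now regard each complex space as a real one, with inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$. Any complex tensor $\C$ then gives a real tensor $\C_\RR$, and we claim that $\|\C_\RR\|_*=4\|\C\|_*$. In suitable orthonormal bases, a complex rank-one tensor of norm $1$ becomes the multiplication table of $\CC$. That table has four nonzero entries, each $\pm1$, so $\|\C_\RR\|_*\le4\|\C\|_*$. For the reverse inequality, choose $\B$ with $\|\B\|=1$ and $\mathrm{Re}\langle\B,\C\rangle=\|\C\|_*$. Then $\|\B_\RR\|=1$. Summing over the real basis vectors $e_j$ and $\sqrt{-1}\,e_j$ in the first two modes gives $\langle\B_\RR,\C_\RR\rangle=4\,\mathrm{Re}\langle\B,\C\rangle$. This proves the claim.

Since $\C$ and $\C'$ are strongly matched,
$$\langle\C'(\bar x,y),\C'(\bar x',y')\rangle=\langle\C(x',y),\C(x,y')\rangle.$$
Taking real parts shows that the real tensors $\C(x,y)$ and $\C'(\bar x,y)$ are strongly matched. Conjugation is a real isometry, so their nuclear norms are $4\|\C\|_*$ and $4\|\C'\|_*$.
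\qed

\begin{corollary}
(a) For every $\epsilon>0$ there is an integer $K$ with the following property. For every $d\ge2$, some strongly matched pair in $\RR^{d\times d^K\times d^K}$ has nuclear norm ratio at least $d^{1/2-\epsilon}/K$.

(b) For every $n\ge2$, some strongly matched pair in $\RR^{n\times n\times n}$ has nuclear norm ratio at least $(n/12)^{0.08}$.
\end{corollary}
{\bf Proof} (a) We may assume $\epsilon<1/2$. Choose an integer $m$ with $m^\epsilon\ge2$. Put $k=m$, $K=2m+1$ and $t=\lfloor\log_m(d/2)\rfloor$. Then $\rho(m,m)\ge m^{1/2-\epsilon}$, so the ratio in Theorem \ref{power} is at least $(d/(2m))^{1/2-\epsilon}\ge d^{1/2-\epsilon}/K$. Also $mb\le m4^m\le m^K$, so $2(mb)^t\le d^K$. Pad with zeros.

(b) Take $m=k=2$ and $t=\lfloor\log_6(n/2)\rfloor$. Then $mb=6$ and $\rho(2,2)=2/\sqrt3>6^{0.08}$. Since $n/12<6^t\le n/2$, padding gives the claim.
\qed

\section{Final Remarks}

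The obstruction found here comes from lost information, and no complexity assumption is involved. By contrast, a polynomial-time algorithm that reads the entries of $\A$ can approximate $\|\A\|_*$ within a factor $O(\sqrt{d/\log d})$, where $d$ is the smallest dimension \cite{HHJL}. For large $d$, this worst-case factor is better than that of any function of the biquadratic tensor.

We have not found the exact leading constant of $\kappa(d)$ in the real case. We do not know whether the value $\sqrt2-1$ given by harmonic polynomials can be raised. For $n\times n\times n$ tensors, our results only place the exponent between $0.08$ and $1/2$.

Qi and Hu attach three biquadratic tensors to $\A$, one for each mode, and our pairs are only shown to share one of them. It remains open whether two of these tensors, or all three, determine the nuclear norm up to an absolute constant.

\begin{thebibliography}{99}

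\bibitem{ABR} S. Axler, P. Bourdon and W. Ramey, {\sl Harmonic Function Theory}, 2nd ed., Springer, New York, 2001.

\bibitem{CPSV} L. Chua, D. Plaumann, R. Sinn and C. Vinzant, ``Gram spectrahedra'', arXiv:1608.00234, 2016.

\bibitem{CQX} C. Cui, L. Qi and Y. Xu, ``Sum of squares rank of biquadratic forms and the Zarankiewicz number'', arXiv:2602.07844, 2026.

\bibitem{FL} S. Friedland and L.-H. Lim, ``Nuclear norm of higher-order tensors'', {\sl Mathematics of Computation} {\bf 87} (2018) 1255--1281.

\bibitem{HHJL} S. He, H. Hu, B. Jiang and Z. Li, ``Approximating tensor norms via sphere covering: bridging the gap between primal and dual'', {\sl SIAM Journal on Optimization} {\bf 33} (2023) 2062--2088.

\bibitem{HRY} F. Hennecart, G. Robert and A. Yudin, ``On the number of sums and differences'', {\sl Ast\'erisque} {\bf 258} (1999) 173--178.

\bibitem{Hu} S. Hu, ``Relations of the nuclear norm of a tensor and its matrix flattenings'', {\sl Linear Algebra and Its Applications} {\bf 478} (2015) 188--199; arXiv:1412.2443.

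\bibitem{QH} L. Qi and S. Hu, ``Spectral norm and nuclear norm of a third order tensor'', arXiv:1909.01529, 2019.

\bibitem{QHZ} L. Qi, S. Hu and X. Zhang, ``Biquadratic tensors, biquadratic decomposition and norms of biquadratic tensors'', arXiv:1909.13451, 2019.

\bibitem{Ru} W. Rudin, {\sl Function Theory in the Unit Ball of $\CC^n$}, Springer, New York, 1980.

\bibitem{St} W. J. Studden, ``Elfving's theorem and optimal designs for quadratic loss'', {\sl Annals of Mathematical Statistics} {\bf 42} (1971) 1613--1621.

\bibitem{YZ} M. Yuan and C.-H. Zhang, ``On tensor completion via nuclear norm minimization'', {\sl Foundations of Computational Mathematics} {\bf 16} (2016) 1031--1068.

\end{thebibliography}

\end{document}
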